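# The Price of a Dwell Time in Synchronization of Unstable Dynamical Networks by Relative Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical, stabilizable, exponentially unstable linear nodes that are driven by independent white noises and controlled by relative feedback over links with delay $\delta$. We show that a dwell time between broadcasts, however long, costs no more than a fixed multiple of the delay. On every connected undirected graph of bounded degree, a protocol with the prescribed dwell time attains, up to a factor independent of the graph, the least mean-square error possible under continuous communication with delay $(4+\varepsilon)\delta$. On vertex-transitive graphs, $4$ can be replaced by $2$. The protocol uses a common clock and a schedule computed from the graph. The factor $2$ is optimal: on Ramanujan graphs of large girth, no relative event-triggered protocol improves it for all dwell times, even with unlimited messages and with information carried by timing or silence.

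## 1 Introduction

A node of a digital network cannot broadcast arbitrarily often. Event-triggered control (ETC) therefore seeks rules that synchronize a network while keeping the broadcasts of each node a positive time apart (see Nowzari, Garcia and Cortés, 2019). A basic question is how long this dwell time can be in a large network, especially when the nodes are unstable.

Liu, Cao, De Persis and Hendrickx (2017), following Tallapragada and Chopra (2014), built a dwell time into a broadcast rule for general linear nodes. Their guaranteed dwell time decreases with the number $N$ of nodes. They left open the use of relative information, the effect of delays, and the dependence on $N$. Garcia, Cao and Casbeer (2017) allowed sufficiently small delays and sampling periods. Cheng and Li (2019) removed global parameters by adaptation, and Berneburg and Nowzari (2021) obtained a designable dwell time for single integrators. Known limitations, such as the bound of You and Xie (2011) and the coherence laws of Bamieh et al. (2012) and Tegling et al. (2019), concern particular classes of linear controllers. A limitation on ETC must also account for the information in event times (Khojasteh et al., 2020).

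The closest constructions come from sleep scheduling. Staggered transmissions can pass a message at almost full speed although each node is rarely active (Lu et al., 2005; Keshavarzian et al., 2006). Guha, Chau and Basu (2010) achieved this on lines, rings, grids, tori and trees. It turns out that synchronization on general graphs cannot be made to run at full speed.

This paper compares relative protocols having a dwell time $\tau$ with relative protocols that communicate continuously, for noisy nodes with instability exponent $h>0$ and links with delay $\delta$. There are three results.

Firstly, on every connected graph of bounded degree, any dwell time is at most as harmful as replacing $\delta$ by $(4+\varepsilon)\delta$, up to a constant factor in the error. On vertex-transitive graphs, $(2+\varepsilon)\delta$ suffices (Theorem 1).

Secondly, the factor $2$ is sharp. On $d$-regular vertex-transitive Ramanujan graphs of growing girth, fast communication keeps the error bounded in $N$ when $2h\delta<\ln(d-1)$. Every dwell time does so when $4h\delta<\ln(d-1)$. When $4h\delta>\ln(d-1)$, no relative protocol with a long dwell time does so, whatever its triggering rule (Theorem 2).

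Thirdly, staggering is essential. If all broadcasts occur at multiples of $\tau$, the error is unbounded as soon as $2h\tau>\ln(d-1)$ (Remark 3).

## 2 Network Model and Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable. A bar denotes the average over nodes. The graph $\mathcal G$ is undirected and connected, has node set $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and has degrees at most $d$. The ball $\mathcal B(i,r)=\{j:\operatorname{dist}(i,j)\le r\}$ has $v_i(r)\le(d+1)^r$ nodes. We call $\mathcal G$ *homogeneous* if $v_i(r)$ does not depend on $i$. Vertex-transitive graphs are homogeneous.

The nodes obey
$$
dx_i=(Hx_i+Bu_i)\,dt+dw_i,\qquad i\in\mathcal V, \tag{1}
$$
where $x_i\in\mathbb R^n$ and the $w_i$ are independent standard Wiener processes. Throughout, $(H,B)$ is stabilizable, and the largest real part $h$ of an eigenvalue of $H$ is positive. A broadcast reaches all neighbours of its sender, without error, after a delay $\delta>0$.

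**Definition 1.** In a *protocol*, the input and the broadcasts of node $i$ on $[0,t]$ are measurable functions of:

- $x_i(0)$ and the path of $w_i$ on $[0,t]$;
- the senders, times and contents of its neighbours' broadcasts on $[0,t-\delta]$;
- a common random seed independent of $w$.

Messages take values in any standard Borel space, and $\mathbb E\int_0^t\|u_i\|^2<\infty$ for all $t$. The protocol is *relative* if the inputs are unchanged when one continuous function is added to every $w_i$, or one vector to every $x_i(0)$. It has *dwell time* $\tau>0$ if any two broadcasts of a node are at least $\tau$ apart. For $\tau=0$, continuous transmission is allowed.

Since a node knows its input, observing $w_i$ is equivalent to observing $x_i$. The error of a protocol is
$$
J=\limsup_{t\to\infty}\frac1N\sum_i\mathbb E\|x_i(t)-\bar x(t)\|^2,\qquad x(0)=0 .
$$
Let $J_\tau(\delta)$ be its infimum over relative protocols with dwell time $\tau$ and delay $\delta$.

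**Remark 1.** A relative protocol computes inputs that depend only on state differences, as diffusive coupling does (see Jensen and Bamieh, 2022). Without such a requirement, each node could stabilize itself and never communicate. Only the inputs must be invariant. Messages and triggering conditions may depend on absolute states, and controllers may be nonlinear with unlimited memory. The rule of Liu et al. (2017) is not relative in this sense, and their Remark 1 asks for designs based on relative information.

For an $N\times N$ matrix $\Pi$ with rows $\pi_i$, put
$$
\Delta(\Pi)=\frac1N\sum_i\|\pi_i-\bar\pi\|^2=\frac1{2N^2}\sum_{i,l}\|\pi_i-\pi_l\|^2 .
$$
Replacing $\bar\pi$ by another vector can only increase the first sum. Let $\varphi(r)$ be the minimum of $\Delta(\Pi)$ over matrices whose $i$th row sums to one and is supported on $\mathcal B(i,r)$. In particular, $\varphi(0)=1-1/N$.

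For such a matrix, Cauchy–Schwarz gives $\|\pi_i\|^2\ge1/v_i(r)$. Each column has at most $v_{\max}(r)=\max_iv_i(r)$ nonzero entries, so centring it removes at most a fraction $v_{\max}(r)/N$ of its squared norm. Hence
$$
\varphi(r)\ge\Big(1-\frac{v_{\max}(r)}N\Big)\frac1N\sum_i\frac1{v_i(r)}\ge\frac1{v_{\max}(r)}-\frac1N. \tag{2}
$$

The following benchmark is a finite-propagation argument in the spirit of Bamieh and Voulgaris (2005).

**Lemma 1.** $J_0(\delta)\ge\delta\,\Phi(\delta)$, where $\Phi(\delta)=\sum_{r\ge0}e^{2h\delta r}\varphi(r)$.

*Proof.* Let $\sum_j\int_0^tG_{ij}(s)\,dw_j(s)$ be the orthogonal projection of $x_i(t)$ onto the Wiener integrals. The state $x_i(t)$ does not depend on the increments of $w_j$ after time $t-\delta\operatorname{dist}(i,j)$. Thus, for almost every $s$, $G_{ij}(s)=0$ unless $\operatorname{dist}(i,j)\le(t-s)/\delta$.

The inputs are functions of the seed and of $(w_j-\bar w)_j$, so they are independent of $\bar w$. Taking covariances of $x_i(t)$ with Wiener integrals of $\bar w$ gives $\sum_jG_{ij}(s)=e^{H(t-s)}$.

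Now use Bessel's inequality, and apply the definition of $\varphi$ to each of the $n^2$ entries of $G_{ij}$. This gives
$$
\frac1N\sum_i\mathbb E\|x_i(t)-\bar x(t)\|^2\ge\int_0^t\|e^{Hs}\|_F^2\,\varphi(\lfloor s/\delta\rfloor)\,ds .
$$
The claim follows from $\|e^{Hs}\|_F\ge e^{hs}$. $\square$

## 3 Control with a Dwell Time

The protocol averages older disturbances over larger sets of nodes. It uses clusters at many scales, a familiar device in distributed computing (Awerbuch and Peleg, 1990).

A *round* $(\mathcal D,a,b)$ consists of a nonempty set $\mathcal D$ of centres and integers $0\le a\le b$. Its *length* is $a+b$. Let $\ell(i)=\operatorname{dist}(i,\mathcal D)$. Each node outside $\mathcal D$ chooses as its parent a neighbour that is one step closer to $\mathcal D$. This partitions $\mathcal V$ into trees.

To each node $i$ with $\ell(i)\le b$, the round *offers* the set of nodes $j$ in its tree with $\ell(j)\le a$. An average over this set can be delivered by sending partial sums up the tree and sending the result down.

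**Lemma 2.** Let $\eta\in(0,1]$. Let $c=2$ if $\mathcal G$ is homogeneous, and $c=4$ otherwise. There are constants $Q,C$, depending only on $d$ and $\eta$, with the following property. For each integer $r\ge1$, one can choose at most $Q$ rounds of length at most $cr$, and a set $\mathcal C(i)$ offered to each node $i$, such that the matrix $\Pi$ whose $i$th row is the uniform distribution on $\mathcal C(i)$ satisfies
$$
\Delta(\Pi)\le Ce^{\eta r}\varphi(r). \tag{3}
$$
If $r\ge\operatorname{diam}\mathcal G$, then $\mathcal C(i)=\mathcal V$ for all $i$.

*Proof.* Suppose first that all $r$-balls have $v$ nodes, and put $\beta=1/v-1/N$. Select each node with probability $(\ln v)/v$, and add every node whose ball contains no selected node. Taking expectations gives a set $\mathcal D$ that meets every $r$-ball and has $|\mathcal D|\le N(1+\ln v)/v$. This is the standard domination argument (Alon and Spencer, 2016).

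The sets offered by $(\mathcal D,r,r)$ are its trees. Their reciprocal sizes, summed over all nodes, equal $|\mathcal D|$. Add a second round $(\{o\},r,r)$. Nodes in $\mathcal B(o,r)$ use the second round, and the others use the first.

The squared distance of $\pi_i$ from the uniform distribution on $\mathcal V$ is $1/|\mathcal C(i)|-1/N$. For a uniformly chosen $o$, each node uses the first round with probability $1-v/N$. Thus some $o$ gives
$$
\Delta(\Pi)\le\beta+\Big(1-\frac vN\Big)\frac{1+\ln v}{v}=(2+\ln v)\beta .
$$
Since $\beta\le\varphi(r)$ by (2), and $\ln v\le r\ln(d+1)$, this proves (3).

For a general graph, write $v_i=v_i(r)$ and group the nodes by the value of $\lfloor\ln v_i/(\eta r)\rfloor$. There are at most $1+\ln(d+1)/\eta$ groups. In each group, choose a maximal set $\mathcal D$ with pairwise distances greater than $2r$, and use the round $(\mathcal D,r,2r)$. It offers each member of the group the whole $r$-ball of a centre from that group. Therefore
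$$
\|\pi_i\|^2\le e^{\eta r}/v_i . \tag{4}
$$
If $v_{\max}(r)\le N/2$, then (2) and (4) give $\Delta(\Pi)\le2e^{\eta r}\varphi(r)$.

Otherwise, choose $o$ with $v_o>N/2$ and add the round $(\{o\},r,3r)$. All nodes in $\mathcal B(o,3r)$ use this round instead. Their common row has squared norm at most $2/N$. Measuring distances from that row, and using that all rows are nonnegative, gives
$$
\Delta(\Pi)\le\frac{3e^{\eta r}}N\sum_{i\notin\mathcal B(o,3r)}\frac1{v_i}.
$$
If $i\notin\mathcal B(o,3r)$ and $l\in\mathcal B(o,r)$, their $r$-balls are disjoint. In any matrix admissible for $\varphi(r)$, rows $i$ and $l$ are therefore at squared distance at least $1/v_i$. Summing over these pairs gives
$$
\varphi(r)\ge\frac1{2N}\sum_{i\notin\mathcal B(o,3r)}\frac1{v_i},
$$
and (3) follows. The last assertion holds in both constructions because then $\mathcal B(o,r)=\mathcal V$. $\square$

Rounds of all scales must run together. A node cannot simply postpone a broadcast, since the next node on the path might then miss it. The following lemma separates all broadcasts while preserving their order along paths.

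**Lemma 3.** For finitely many indices $q=1,2,\dots$, let $\mathcal P_q>0$ and $\chi_q:\mathcal V\to[0,\Gamma\mathcal P_q]$. Suppose that $|\chi_q(i)-\chi_q(j)|\le\delta$ for neighbours $i,j$, and that $2\tau\sum_q1/\mathcal P_q\le1/2$. Put
$$
\kappa_q=\Big(1-2\tau\sum_{q'\le q}1/\mathcal P_{q'}\Big)^{-1}\le2,\qquad\kappa_0=1 .
$$
Then there are times $t_{q,m}(i)$, $m\in\mathbb Z$, such that:

1. for each node, times with different indices $(q,m)$ are at least $\tau$ apart;
2. if $i,j$ are neighbours and $\chi_q(j)=\chi_q(i)+\delta$, then $t_{q,m}(j)\ge t_{q,m}(i)+\delta$;
3. $|t_{q,m}(i)-m\mathcal P_q-\kappa_q\chi_q(i)|\le2q(4\Gamma+1)\tau$.

*Proof.* Define
$$
s_{q,m}(i)=\chi_q(i)+\frac{m\mathcal P_q}{\kappa_q},\qquad
\Theta_{q,i}(\theta)=\theta+\tau+2\tau\Big\lfloor\frac{\kappa_q(\theta-\chi_q(i))}{\mathcal P_q}\Big\rfloor ,
$$
$$
t_{q,m}(i)=\Theta_{1,i}\circ\dots\circ\Theta_{q-1,i}\big(s_{q,m}(i)+2\tau m\big).
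$$
The map $\Theta_{q,i}$ is increasing and does not decrease distances. It opens a gap of length $2\tau$ at each $s_{q,m}(i)$, and $s_{q,m}(i)+2\tau m$ is the midpoint of this gap. The midpoints are at least $\tau$ from each other and from the range of $\Theta_{q,i}$. Every time with a larger first index is the image of a point of this range under $\Theta_{1,i}\circ\dots\circ\Theta_{q-1,i}$. This proves property 1.

If $i,j$ are neighbours and $\theta'\ge\theta+\delta$, then $\theta'-\chi_q(j)\ge\theta-\chi_q(i)$ for every $q$. Hence $\Theta_{q,j}(\theta')\ge\Theta_{q,i}(\theta)+\delta$. Applying this to each map in the composition proves property 2.

Finally, let $\lambda_q=\kappa_q/\kappa_{q-1}=1+2\tau\kappa_q/\mathcal P_q$. Both $|\Theta_{q,i}(\theta)-\lambda_q\theta|$ and $|s_{q,m}(i)+2\tau m-\lambda_qs_{q,m}(i)|$ are at most $(4\Gamma+1)\tau$. In the composition, the error at stage $q'$ is multiplied by $\kappa_{q'-1}\le2$. Since $\kappa_qs_{q,m}(i)=m\mathcal P_q+\kappa_q\chi_q(i)$, property 3 follows. $\square$

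We can now state the first main result.

**Theorem 1.** Let $(H,B)$ be stabilizable with $h>0$, and fix $d$ and $\delta,\tau,\varepsilon>0$. There is a constant $C$, depending only on these data, such that every connected graph with degrees at most $d$ satisfies
$$
J_\tau(\delta)\le C\,J_0\big((4+\varepsilon)\delta\big).
$$
If the graph is homogeneous, then
$$
J_\tau(\delta)\le C\,J_0\big((2+\varepsilon)\delta\big).
$$
The bounds are met by a linear relative protocol with predetermined broadcast times, in which each message is one vector in $\mathbb R^n$. When $w=0$, this protocol makes $x_i(t)-e^{Ht}\bar x(0)$ tend to zero exponentially for every initial state.

*Proof.* Below, $C$ denotes constants independent of the graph.

*Step 1: scales.* Take $c$ as in Lemma 2. Since $h>0$, we can choose $\eta\in(0,1]$ with
$$
2(h+\eta)(c+60\eta)\delta+\eta\le2h(c+\varepsilon)\delta. \tag{5}
$$
Take $Q$ from Lemma 2, and choose integers $M\ge1/\eta$ and $R\ge132QM^2\tau/\delta$. For $k\ge1$, set
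$$
p_k=R\,2^{\lfloor k/M\rfloor},\qquad P_k=\delta p_k,\qquad r_k=p_1+\dots+p_k,
$$
and let $r_0=0$. Directly from these definitions,
$$
\sum_k\frac1{p_k}\le\frac{2M}R,\qquad r_k\le2Mp_k,\qquad k\le\frac{Mp_k}R,\qquad p_{k+1}\le2R+\frac{4r_k}M, \tag{6}
$$
where the last inequality also holds for $k=0$.

Let $k^*$ be the first index with $r_{k^*}\ge\operatorname{diam}\mathcal G$. At each *level* $k=1,\dots,k^*$, apply Lemma 2 with $r=r_k$ to obtain rounds and a matrix $\Pi^k$. Put $\Pi^0=I_N$, so that $\Delta(\Pi^0)=\varphi(0)$. All rows of $\Pi^{k^*}$ are uniform on $\mathcal V$.

*Step 2: broadcast times.* To each round $(\mathcal D,a,b)$ of level $k$, attach two profiles with period $P_k$:
$$
\chi^{\uparrow}(i)=\delta\max\{a-\ell(i),0\},\qquad\chi^{\downarrow}(i)=\delta\min\{\ell(i),b\}.
$$
Number all profiles in order of level, so that those of level $k$ have index $q\le2Qk$. By (6), Lemma 3 applies with $\Gamma=8M$, because
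$$
2\tau\sum_q\frac1{\mathcal P_q}\le\frac{8QM\tau}{R\delta}\le\frac\eta2 .
$$
It follows that $\kappa_q\le1+\eta$. At level $k$, the error in property 3 is at most $132QMk\tau\le P_k$.

*Step 3: messages.* The $m$th *block* of level $k$ is $((m-1)P_k,mP_k]$, for $m\ge1$. We regard $x_j(0)$ as an atom of $dw_j$ at time $0$ and include it in the first block. At time $mP_k$, node $j$ knows
$$
\nu_j^{k,m}=\int_{\text{block }m}e^{H(mP_k-s)}\,dw_j(s).
$$
These integrals are defined pathwise by integration by parts.

In each round of level $k$, every node with $1\le\ell(i)\le a$ adds $\nu_i^{k,m}$ to the partial sums received from its children. It broadcasts the result at its upward time with index $m+1$. By property 3, the upward times with this index lie in
$$
[\,mP_k,\ (m+2)P_k+(1+\eta)a\delta\,].
$$
By property 2, every partial sum arrives by the upward time of the parent.

The centre divides the total by the number of contributors. The average is then passed down the tree at the downward times with index $m+3+\lceil(1+\eta)a\delta/P_k\rceil$. None of these times precedes the end of the interval above. By properties 2 and 3, node $i$ knows $\sum_j\Pi^k_{ij}\nu_j^{k,m}$ by time $mP_k+L_k$, where
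$$
L_k=5P_k+(1+\eta)c\,\delta r_k .
$$
Property 1 gives the dwell time.

*Step 4: control.* For $s\le t$, let $k(s,t)$ be the largest level $k$ whose block containing $s$ ends by time $t-L_k$. Set $k(s,t)=0$ if there is no such level. The blocks are nested and $L_k$ increases. So for $k\ge1$, the set $\{s:k(s,t)=k\}$ is a union of level-$k$ blocks whose averages have been delivered. Node $i$ can therefore compute
$$
\hat x_i(t)=\sum_j\int_{[0,t]}\Pi^{k(s,t)}_{ij}\,e^{H(t-s)}\,dw_j(s),\qquad u_i=K(\hat x_i-x_i), \tag{7}
$$
where $K$ is any fixed gain with $H-BK$ Hurwitz.

Every row of $\Pi^k-I_N$ sums to zero. Hence a common disturbance cancels from $\hat x_i-x_i$, and the protocol is relative. If $w=0$, then $\hat x_i(t)=e^{Ht}\bar x(0)$ after a finite time, which proves the last assertion of the theorem.

*Step 5: error.* The closed loop is $dx_i=((H-BK)x_i+BK\hat x_i)\,dt+dw_i$. Subtracting the average and using Minkowski's inequality gives
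$$
J\le C\Big(1+\limsup_{t\to\infty}\frac1N\sum_i\mathbb E\|\hat x_i-\bar{\hat x}\|^2\Big). \tag{8}
$$
By the Itô isometry,
$$
\frac1N\sum_i\mathbb E\|\hat x_i(t)-\bar{\hat x}(t)\|^2=\int_0^t\|e^{H(t-s)}\|_F^2\,\Delta(\Pi^{k(s,t)})\,ds. \tag{9}
$$
Level $k^*$ contributes nothing. If $k(s,t)=k<k^*$, then (6) gives
$$
t-s\le L_{k+1}+P_{k+1}\le(c+4\eta)\delta r_k+14P_{k+1}\le(c+60\eta)\delta r_k+28R\delta .
$$
Using $\|e^{Hs}\|_F^2\le Ce^{2(h+\eta)s}$, (3) and (5), we bound (9) by
$$
C\sum_{k<k^*}e^{2h(c+\varepsilon)\delta r_k}\varphi(r_k)\le C\,\Phi\big((c+\varepsilon)\delta\big).
$$
The constant term in (8) is absorbed because $\Phi\ge\varphi(0)\ge1/2$. Lemma 1 completes the proof. $\square$

**Remark 2.** Neither $\tau$ nor $K$ depends on the graph. At each level, only boundedly many blocks are in transit or in use, so a node stores $O(\log(2+\operatorname{diam}\mathcal G))$ vectors. The trees and the schedule do depend on the graph, and the nodes need a common clock. The constant $C$ obtained here grows exponentially with $\tau$, and $J$ does not charge for control effort.

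**Remark 3.** Suppose instead that broadcasts occur only at multiples of $\tau$, as in periodic sampling or periodic ETC with checking period $\tau$. Then information crosses at most $\lfloor s/\tau\rfloor+1$ links in time $s$. For a relative protocol, the proof of Lemma 1 gives
$$
J\ge\tau\sum_{r\ge0}e^{2h\tau r}\varphi(r+1).
$$
For $d\ge3$ we have $v_{\max}(r)\le3(d-1)^r$. By (2), if $2h\tau>\ln(d-1)$, then $J\to\infty$ as $N\to\infty$ on every family with degrees at most $d$, however small $\delta$ is. In the same way, $J_0(\delta)\to\infty$ if $2h\delta>\ln(d-1)$.

## 4 Limits of Event-Triggered Control

The factor $2$ arose because data travel to a centre and back. A state-dependent rule might hope to avoid this detour, since even a silent node tells its neighbours that its triggering condition has not been met. We show that the loss cannot be avoided.

Let $d\ge3$ and $g=d-1$. Here a connected $d$-regular graph is called *Ramanujan* if every eigenvalue of its adjacency matrix $A$, other than $d$, has modulus at most $2\sqrt g$. When $g$ is a prime congruent to $1$ modulo $4$, there are vertex-transitive Ramanujan graphs of arbitrarily large girth (Lubotzky, Phillips and Sarnak, 1988).

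Let $A_k$ count the non-backtracking walks of length $k\ge1$. We have $A_1=A$, $A_2=A^2-dI$, and $A_{k+1}=AA_k-gA_{k-1}$ for $k\ge2$. Thus $A_k$ is the polynomial $g^{k/2}(U_k-U_{k-2}/g)$ evaluated at $A/(2\sqrt g)$, where $U_k$ is the Chebyshev polynomial of the second kind. Since $|U_k|\le k+1$ on $[-1,1]$, we obtain the standard bounds
$$
A_k\mathbf 1=dg^{k-1}\mathbf 1,\qquad\|A_ky\|\le2kg^{k/2}\|y\|\quad\text{for }y\perp\mathbf 1. \tag{10}
$$

Consider first a static problem. Node $i$ holds $\xi_i$, where the $\xi_i$ are independent standard Gaussians. In each slot $s=1,\dots,T$, it emits a symbol $\mathsf m_i(s)$, which is a measurable function of $\xi_i$ and of its neighbours' earlier symbols. One symbol, $\varnothing$, denotes silence. The node then outputs a square-integrable function $f_i$ of $\xi_i$ and of its neighbours' symbols. We require
$$
f_i(\xi+z\mathbf 1)=f_i(\xi)+z\qquad\text{for all }z\in\mathbb R. \tag{11}
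$$

The next proof uses the rectangle property from communication complexity (Kushilevitz and Nisan, 1997). It measures information by conditional expectations of a score, as in Barnes, Han and Özgür (2020). The main step is to follow their fourth moments.

**Lemma 4.** For every $\mu>\sqrt g$ there are $\alpha,c_0>0$, depending only on $d$ and $\mu$, with the following property. Let $T\ge1$, and let the graph be Ramanujan with girth sufficiently large in terms of $d,\mu,T$. If each node is non-silent in at most $1+\alpha T$ slots, then
$$
\frac1N\sum_i\mathbb E(f_i-\bar f)^2\ge c_0\,\mu^{-T}.
$$

*Proof.* Choose $\rho\in(\sqrt g,\mu)$, and then an integer $k\ge1$ such that
$$
\frac{\Lambda\rho^{-k}}{1-1/\rho}\le\frac12,\qquad\text{where }\Lambda=72d(k+5)g^{k/2}. \tag{12}
$$
For a directed edge $e=(i,j)$, let $\mathcal U_e$ be the set of nodes within distance $T$ of the tail $i$ that are closer to $i$ than to $j$. Let $\mathcal T_e(s)$ be the $\sigma$-field generated by the symbols of $i$ and $j$ up to slot $s$. Define
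$$
Y_e=\sum_{l\in\mathcal U_e}\xi_l,\qquad S_e(s)=\mathbb E[Y_e\mid\mathcal T_e(s)],\qquad D_e(s)=S_e(s)-S_e(s-1),
$$
so that $S_e(0)=0$. These variables depend only on the $\xi_l$ within distance $T$ of $i$.

For a random vector $y$ indexed by directed edges, write
$$
[y]=\Big(\frac1{dN}\sum_e\mathbb E\,y_e^2\Big)^{1/2},\qquad\psi(s)=[S(s)^2].
$$
Since $S_e(s-1)$ is a conditional expectation of $S_e(s)$, we have $\|D_e(s)\|_4\le2\|S_e(s)\|_4$. Hence
$$
[D(s)^2]\le4\psi(s). \tag{13}
$$

Steps 1–3 involve only variables determined within a ball of radius $T+k+2$. This ball is a tree, and silencing the nodes outside it changes none of these variables. In those steps we therefore work on a finite tree. There we may enlarge $\mathcal U_e$ to the whole side of $e$ containing its tail, because the additional $\xi_l$ are centred and independent of $\mathcal T_e(T)$.

*Step 1: conditional independence.* The symbol $\mathsf m_i(s)$ is determined by $\mathcal T_e(s-1)$ and the data $\xi_l$ in $\mathcal U_e$. The symbol $\mathsf m_j(s)$ is determined by $\mathcal T_e(s-1)$ and the data outside $\mathcal U_e$. Conditioning on a function of one of two independent variables preserves their independence. By induction, the data on the two sides of $e$ are independent given $\mathcal T_e(s)$.

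Put $\mathcal F_e(s)=\mathcal T_e(s)\vee\sigma(\xi_l:l\notin\mathcal U_e)$. It follows that
$$
\mathbb E[Y_e\mid\mathcal A]=S_e(s)\quad\text{whenever }\mathcal T_e(s)\subset\mathcal A\subset\mathcal F_e(s). \tag{14}
$$
In particular, $\mathbb E[D_e(s)\mid\mathcal F_e(s-1)]=0$. Note also that the symbols of nodes outside $\mathcal U_e$, up to slot $s$, are $\mathcal F_e(s-1)$-measurable.

*Step 2: silence.* Write $D=D_e(s)$, $\mathcal F=\mathcal F_e(s-1)$, $Z=\{\mathsf m_i(s)\ne\varnothing\}$ and $p=\mathbb P(Z\mid\mathcal F)$. Since $\mathcal F_e(s)=\mathcal F\vee\sigma(\mathsf m_i(s))$, the variable $D$ agrees on $Z^c$ with an $\mathcal F$-measurable variable $b$. Its zero conditional mean gives $(1-p)b=-\mathbb E[D1_Z\mid\mathcal F]$. On $\{p\le1/2\}$, Cauchy–Schwarz therefore yields
$$
\mathbb E[D^21_{Z^c}\mid\mathcal F]=(1-p)b^2\le\mathbb E[D^21_Z\mid\mathcal F].
$$
Also $\mathbb P(p>1/2)\le2\mathbb P(Z)$. Consequently,
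$$
\mathbb ED^2\le2\,\mathbb E[D^21_Z]+\mathbb E[D^21_{\{p>1/2\}}]\le4\sqrt{\mathbb P(Z)}\;\|D^2\|_2. \tag{15}
$$

*Step 3: propagation over $k$ links.* Let $\mathcal E_e$ be the set of $g^k$ directed edges inside $\mathcal U_e$ that point towards $i$ and have their tails at distance $k$ from $i$. The sets $\mathcal U_{e'}$, $e'\in\mathcal E_e$, are disjoint. The remaining part $\mathcal W$ of $\mathcal U_e$ has at most $g^k$ nodes.

Put $s_0=\max\{s-k,0\}$. Let $\mathcal A$ be generated by the $\mathcal T_{e'}(s_0)$, $e'\in\mathcal E_e$, and by the data outside $\bigcup_{e'}\mathcal U_{e'}$. Symbols travel one link per slot, so $\mathcal T_e(s)\subset\mathcal A$. Moreover, $\mathcal T_{e'}(s_0)\subset\mathcal A\subset\mathcal F_{e'}(s_0)$ for each $e'$. By (14), $S_e(s)$ is a conditional expectation of
$$
\mathbb E[Y_e\mid\mathcal A]=\sum_{l\in\mathcal W}\xi_l+\sum_{s'=1}^{s_0}\sum_{e'\in\mathcal E_e}D_{e'}(s').
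$$
Order these terms with the $\xi_l$ first, and the others by increasing $s'$. Every term preceding $D_{e'}(s')$ is $\mathcal F_{e'}(s'-1)$-measurable by Step 1. The terms therefore form a martingale difference sequence.

For any such sequence $(X_a)$, Burkholder's inequality states that $\|\sum X_a\|_4^2\le9\|\sum X_a^2\|_2$ (Burkholder, 1988). Together with Jensen's inequality and $\|\xi_l^2\|_2=\sqrt3$, it gives
$$
\|S_e(s)^2\|_2\le16g^k+9\sum_{s'=1}^{s-k}\Big\|\sum_{e'\in\mathcal E_e}D_{e'}(s')^2\Big\|_2, \tag{16}
$$
where an empty sum is zero.

*Step 4: averaging over the graph.* Return to the original graph. Fix a slot $s$ and put $y=D(s)^2$. Let $\langle y\rangle$ be its average over directed edges, and let $\tilde y_l$ be its sum over the edges with tail $l$. For $e=(i,j)$, define
$$
(\mathcal Ry)_e=\sum_{e'\in\mathcal E_e}y_{e'}\le(A_k\tilde y)_i .
$$
Splitting $\tilde y$ into its mean and its centred part, (10) gives
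$$
[\mathcal Ry]\le2d\big(kg^{k/2}[y]+g^k\|\langle y\rangle\|_2\big). \tag{17}
$$

Let $a_s$ be the expected fraction of non-silent nodes in slot $s$. By (15) and Cauchy–Schwarz, $\mathbb E\langle y\rangle\le4\sqrt{a_s}\,[y]$. Each $y_e$ is independent of all but a number of the others that is bounded in terms of $d$ and $T$. Large girth forces $N$ to be large, so we may assume $\operatorname{Var}\langle y\rangle\le g^{-k}[y]^2$.

Call slot $s$ *quiet* if $a_s\le g^{-k}$. In a quiet slot, $\|\langle y\rangle\|_2\le5g^{-k/2}[y]$. In every slot, $\|\langle y\rangle\|_2\le[y]$. Put $\omega_s=1$ for quiet slots and $\omega_s=g^{k/2}$ for the others. Then (13), (16), (17) and the triangle inequality give
$$
\psi(s)\le16g^k+\Lambda\sum_{s'=1}^{s-k}\omega_{s'}\psi(s').
$$
By (12) and induction on $s$,
$$
\psi(s)\le32\,g^k\rho^s\prod_{s'<s}\omega_{s'}.
$$
Since $\sum_sa_s\le1+\alpha T$, at most $g^k(1+\alpha T)$ slots are not quiet. Choose $\alpha>0$ with $\rho\,g^{\alpha kg^k/2}\le\mu$. Then
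$$
\psi(T)\le C\mu^T, \tag{18}
$$
where $C$ depends only on $d$ and $\mu$.

*Step 5: the outputs.* Let $\mathcal A_j$ be generated by $\xi_j$ and by the $\mathcal T_e(T)$ for the $d$ edges $e$ with head $j$. By (14), and because distant data are independent of $\mathcal A_j$,
$$
X_j:=\mathbb E\Big[\sum_l\xi_l\,\Big|\,\mathcal A_j\Big]=\xi_j+\sum_{e\text{ with head }j}S_e(T).
$$
Hence $\frac1N\sum_j\mathbb EX_j^2\le(d+1)(1+d\psi(T))$.

By (11), $f_j-\xi_j$ is a function of $\xi-\bar\xi\mathbf 1$, and so it is independent of $\sum_l\xi_l$. Since $f_j$ is $\mathcal A_j$-measurable,
$$
\operatorname{Cov}(f_j,X_j)=\operatorname{Cov}\Big(f_j,\sum_l\xi_l\Big)=1 .
$$
Thus $\operatorname{Var}f_j\ge1/\mathbb EX_j^2$. Convexity and (18) give $\frac1N\sum_j\operatorname{Var}f_j\ge2c_0\mu^{-T}$ for some $c_0=c_0(d,\mu)>0$.

Finally, outputs at distance greater than $2T$ are independent. For large $N$, this implies $\operatorname{Var}\bar f\le\frac1{2N}\sum_j\operatorname{Var}f_j$. Therefore
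$$
\frac1N\sum_j\mathbb E(f_j-\bar f)^2\ge\frac1N\sum_j\operatorname{Var}f_j-\operatorname{Var}\bar f\ge c_0\mu^{-T}.\qquad\square
$$

This gives the second main result.

**Theorem 2.** Let $(H,B)$ be stabilizable with $h>0$. Consider a sequence of $d$-regular vertex-transitive Ramanujan graphs, $d\ge3$, whose girth tends to infinity. Along this sequence:

(a) if $2h\delta<\ln(d-1)$, then $J_\tau(\delta)$ is bounded for $0\le\tau\le\delta$;

(b) if $4h\delta<\ln(d-1)$, then $J_\tau(\delta)$ is bounded for each fixed $\tau$;

(c) if $4h\delta>\ln(d-1)$, there is $\tau_0$ such that $J_\tau(\delta)\to\infty$ for every $\tau\ge\tau_0$.

Consequently, the factor $2$ in Theorem 1 cannot be replaced by a smaller number that is valid for all dwell times.

*Proof.* (a) Use blocks of length $\delta$. At each multiple of $\delta$, every node broadcasts all the block increments that it knows. By time $r\delta$ after the end of a block, node $i$ knows the increments of all nodes in $\mathcal B(i,r)$. Apply (7), averaging each block over the largest such ball. A disturbance of age $s$ is then averaged over a radius $r\ge s/\delta-2$.

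For $r\ge1$, the $i$th row of $A_r/(dg^{r-1})$ is a probability vector supported on $\mathcal B(i,r)$. Its squared distance from the uniform distribution on $\mathcal V$ is at least $1/v_i(r)-1/N$, and by (10) it is at most $4r^2g^{-r}$. The ball-averaging matrix therefore has $\Delta\le4r^2g^{-r}$. Since $e^{2h\delta}<g$, (8) and (9) give a bound independent of the graph.

(b) Choose $\varepsilon>0$ with $2h(2+\varepsilon)\delta<\ln g$. Apply (a) with delay $(2+\varepsilon)\delta$, and then Theorem 1.

(c) Choose $\mu$ with $\sqrt g<\mu<e^{2h\delta}$. Take $\alpha$ and $c_0$ from Lemma 4, and put $\tau_0=\delta/\alpha$. Consider any relative protocol with dwell time $\tau\ge\tau_0$.

Fix $T\ge1$ and $t>T\delta$. Divide $(t-T\delta,t]$ into $T$ slots of length $\delta$, open on the left, and call the first slot $I$. Some coordinate vector $a$ satisfies
$$
\sigma^2:=\int_I\|e^{H^\top(t-s)}a\|^2ds\ge\frac\delta n\,e^{2h\delta(T-1)}.
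$$
Let $\zeta(s)=\sigma^{-1}1_I(s)\,e^{H^\top(t-s)}a$, and write
$$
\xi_i=\int\zeta^\top dw_i,\qquad w_i(s)=w_i^0(s)+\xi_i\int_0^s\zeta .
$$
The $\xi_i$ are independent standard Gaussians, and they are independent of $w^0$.

Condition on $w^0$ and the seed. All broadcasts before the first slot are then fixed. Let $\mathsf m_i(s)$ be the list of times and contents of node $i$'s broadcasts in slot $s$, with $\varnothing$ for the empty list. Because of the delay, it is a function of $\xi_i$ and of the neighbours' symbols in earlier slots. Because of the dwell time, each node is non-silent in at most $1+T\delta/\tau\le1+\alpha T$ slots.

Put $f_i=a^\top x_i(t)/\sigma$, which is square-integrable for almost every value of the conditioning variables. Adding $z$ to every $\xi_i$ adds the same function to every $w_i$. This leaves the inputs unchanged and adds $z$ to $f_i$, so (11) holds. Applying Lemma 4 and removing the conditioning gives
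$$
\frac1N\sum_i\mathbb E\|x_i(t)-\bar x(t)\|^2\ge\frac{c_0\delta}{n}\,e^{-2h\delta}\Big(\frac{e^{2h\delta}}\mu\Big)^T .
$$
This holds for all $t>T\delta$ and all such protocols, once the girth exceeds a bound depending only on $d,\mu,T$. Since $T$ is arbitrary, (c) follows.

Finally, given $0<c<2$, choose $\delta$ with $2ch\delta<\ln g<4h\delta$. Then $J_0(c\delta)$ is bounded by (a), while $J_{\tau_0}(\delta)\to\infty$ by (c). $\square$

**Remark 4.** The protocol in (b) has predetermined broadcast times, whereas (c) covers every triggering rule of a relative protocol. On these graphs, state-dependent triggering therefore does not raise the critical instability in the limit of long dwell times. It may still reduce the error by a constant factor.

## 5 An Example

Take the oscillators of Liu et al. (2017) and add an instability $h>0$:
$$
H=\begin{pmatrix}h&-0.5\\0.5&h\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.
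$$
Connect them by the non-bipartite $6$-regular graphs of Lubotzky, Phillips and Sarnak, and let $\delta=0.1$ s. The two critical values are
$$
h_1=\frac{\ln5}{4\delta}\approx4.02\ \mathrm s^{-1},\qquad h_2=\frac{\ln5}{2\delta}\approx8.05\ \mathrm s^{-1}.
$$
Table 1 follows from Theorem 2 and Remark 3.

**Table 1.** Can a relative protocol keep the error bounded as $N\to\infty$?

| Instability | Continuous communication | Dwell time $0.1$ s | Every dwell time |
|---|---|---|---|
| $h<h_1$ | yes | yes | yes |
| $h_1<h<h_2$ | yes | yes | no |
| $h>h_2$ | no | no | no |

If each node may broadcast only once in $10$ s, the staggered schedule keeps the error bounded in $N$ for every $h<h_1$. Broadcasting on a common $10$ s grid already fails for $h>\ln5/20\approx0.0805\ \mathrm s^{-1}$.

## 6 Conclusion

For exponentially unstable linear nodes under relative feedback on graphs of bounded degree, an arbitrary dwell time can be exchanged for a fixed multiple of the link delay, up to a graph-independent factor in the mean-square error. Any multiple above $4$ works on all connected graphs, and any multiple above $2$ works on homogeneous graphs. No multiple below $2$ works for all dwell times, whichever triggering rule is used. The best multiple for irregular graphs lies between $2$ and $4$ and remains to be determined. Packet loss, measurement noise and schedules designed without knowledge of the graph are not covered here.
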